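\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{An Integral Test and a Dimension Formula for Generic Metric Subregularity of Convex Constraint Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the system $y\in F(x)+\Lambda x$, $x\in A$, where $F:\R^n\rightrightarrows\R^m$ is a closed convex set-valued mapping, $m\ge2$, $A$ is a closed convex set and $\Lambda$ is linear. Metric subregularity is measured by a gauge $\psi$ and tested at points of $A$. Suppose that $\psi(t)/t^{m+1}$ is nondecreasing. We prove that every such system is, for almost every $\Lambda$, $\psi$-subregular at all solutions for all $y$ if and only if $\int_0^1\psi(t)t^{-m-2}dt<\infty$. In particular, the critical H\"older order $1/(m+1)$ need not be attained. Further, for almost every $\Lambda$ and all $q\in[\frac1{m+1},\frac12)$, the right-hand sides at which the H\"older order equals $q$ form a set of Hausdorff dimension at most $m+1-1/q$, and a single system attains all these dimensions. No constraint qualification, smoothness or algebraic structure is assumed.
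\end{abstract}

\section{Introduction}

Convex inequalities, conic constraints and split feasibility problems can all be written as a convex constraint system
\begin{equation}\label{1.1}
y\in F(x)\quad\text{subject to}\quad x\in A,
\end{equation}
where $F:\R^n\rightrightarrows\R^m$ has a closed convex graph and $A\subset\R^n$ is closed and convex. Metric subregularity of \eqref{1.1} means that, near a solution, the distance to the solution set is at most a constant times the residual. By the Robinson--Ursescu theorem \cite{R,U}, such an estimate holds on $A$ when $y$ is interior to $F(A)$. The difficult right-hand sides are those on the boundary of $F(A)$.

In 2007, Zheng and Ng \cite{ZN} characterized metric subregularity of \eqref{1.1}, in Banach spaces, by a strong basic constraint qualification. Huang and Wei \cite{HW} later gave equivalent primal conditions and expressed the modulus by contingent cones and graphical derivatives. At boundary right-hand sides these conditions often fail, as a disc and a tangent line show. One then looks for H\"older or other nonlinear estimates \cite{K,LM}. Convexity alone yields no rate, because a line can touch a convex set arbitrarily flatly. Explicit rates are known under algebraic assumptions, for example for linear matrix inequalities \cite{St} and convex polynomial inequalities \cite{BLY}. For $m$ convex polynomials of degree at most $d$, the order $d^{-\min\{m,n\}}$ was recently obtained in \cite{EB}.

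In this paper we keep $F$ and $A$ arbitrary and ask what remains true after a generic linear perturbation:
\begin{equation}\label{1.2}
y\in F(x)+\Lambda x\quad\text{subject to}\quad x\in A.
\end{equation}
Only $\Lambda$ is generic. The right-hand side $y$ is chosen afterwards and may be the worst one. The closest earlier result is the theorem of Ewald, Larman and Rogers \cite{ELR} on segments in the boundary of a convex body. Together with its extensions \cite[Section 2.3]{Sch}, it shows that for almost every linear map the fibres of a convex body over the boundary of its image are singletons. Results of this type were applied to conic programming by Pataki and Tun\c{c}el \cite{PT}. They are qualitative and give no error bound. Indrei and Nurbekyan \cite{IN} proved H\"older estimates for shadow boundaries under smoothness and uniform convexity assumptions.

We answer two questions for $m\ge2$. First, which gauges $\psi$ give an estimate $\psi(c\cdot\text{distance})\le\text{residual}$ on $A$, for every system, almost every $\Lambda$ and every $y$? Among gauges with $\psi(t)/t^{m+1}$ nondecreasing, they are exactly those with
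$$
\int_0^1\frac{\psi(t)}{t^{m+2}}\,dt<\infty .
$$
Second, how many right-hand sides can have a given H\"older order $q\in[\frac1{m+1},\frac12)$? For almost every $\Lambda$ their Hausdorff dimension is at most $m+1-1/q$, and this bound is attained. Neither answer depends on $n$. In form, these statements resemble the theorems of Khintchine and Jarn\'ik in Diophantine approximation.

The positive halves come from a localized, quantitative version of the covering argument in \cite{ELR}. The main work is the necessity of the integral condition. Each dyadic scale may spoil only a tiny fraction of the maps $\Lambda$, and flat pieces of the same shape nested in one another spoil the same maps. We therefore use thin flat pieces of varying shapes and directions, so that the same part of the boundary contributes at many scales.

Section 2 contains definitions and two known lemmas. In Section 3 we state the main results, prove their positive halves and estimate the primal modulus of \cite{HW}. The extremal systems are constructed in Section 4. Section 5 concludes the paper.

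\section{Preliminaries}

All norms are Euclidean and $B(x,r)$ is the open ball with center $x$ and radius $r$. Unit spheres $\Sp^{k-1}\subset\R^k$ and the orthogonal groups $O(k)$ carry their invariant probability measures. For a unit vector $e$, let $P_e$ be the orthogonal projection onto $e^\perp$. We write $|E|$ for the measure of $E$, $\mathcal H^d$ for Hausdorff measure, $\dim$ for Hausdorff dimension, and $T(A,x)$ for the contingent cone. For linear maps, ``almost every'' refers to Lebesgue measure on matrices. The letters $c,C$ denote positive constants that may change from line to line.

A \emph{gauge} is a function $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(0)=0$ and $\psi(t)/t$ is positive and nondecreasing for $t>0$. It is strictly increasing and satisfies
\begin{equation}\label{2.1}
\psi(\lambda t)\le\lambda\psi(t)\qquad\forall\lambda\in[0,1].
\end{equation}
Let $S_\Lambda(y)$ be the solution set of \eqref{1.2}. We say that \eqref{1.2} is \emph{$\psi$-subregular} at $\bar x\in S_\Lambda(y)$ if there is $c>0$ such that
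\begin{equation}\label{2.2}
\psi\big(c\,d(x,S_\Lambda(y))\big)\le d(y,F(x)+\Lambda x)
\end{equation}
for all $x\in A$ close to $\bar x$. For $\psi(t)=t^{1/q}$ with $0<q\le1$, we speak of \emph{$q$-subregularity}. When $S_\Lambda(y)\ne\emptyset$, the \emph{H\"older order} at $y$ is
$$
q_\Lambda(y):=\sup\{q\in(0,1]:\ \eqref{1.2}\text{ is $q$-subregular at every point of }S_\Lambda(y)\},
$$
with $\sup\emptyset=0$. Sets such as $\{q_\Lambda\le q\}$ consist of such feasible $y$ only.

\begin{rem}
In \cite{HW,ZN}, $x$ is not restricted to $A$, and $d(x,A)$ is added to the residual. That form implies ours. The two forms are equivalent when the relative interiors of $A$ and ${\rm dom}(F)$ meet, in particular when ${\rm dom}(F)=\R^n$. Indeed, by \cite[Corollary 3]{BBL}, each $(x,v)$ in a bounded part of ${\rm gph}(F)$ is then within $C\,d(x,A)$ of ${\rm gph}(F)\cap(A\times\R^m)$, and constants are absorbed by \eqref{2.1}.
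\end{rem}

The first lemma is a standard property of Macbeath regions (cf.\ \cite{ELR}), in a truncated form.

\begin{lem}\label{mac}
Let $D\subset\R^k$ be closed and convex, let $\ell>0$, and put $M(p):=\{h:\|h\|\le\ell,\ p\pm h\in D\}$ for $p\in D$. If $p+\frac12M(p)$ meets $p'+\frac12M(p')$, then $\|p-p'\|\le\ell$ and $M(p)\subset3M(p')$.
\end{lem}

\begin{proof}
Let $w=p+a/2=p'+a'/2$ with $a\in M(p)$ and $a'\in M(p')$. The first claim is clear. If $h\in M(p)$, then $w\pm h/2=\frac12(p+a)+\frac12(p\pm h)\in D$. Hence $p'\pm h/3=\frac23(w\pm h/2)+\frac13(p'-a')\in D$.
\end{proof}

The second is a case of the mass transference principle of Beresnevich and Velani \cite[Theorem 2]{BV}.

\begin{lem}\label{mtp}
Let $\xi_i\in\R^k$, $\ell_i\to0^+$ and $0<d<k$. If almost every point of $\R^k$ lies in infinitely many balls $B(\xi_i,\ell_i^{d/k})$, then the points lying in infinitely many closed balls $\overline B(\xi_i,\ell_i)$ form a set of infinite $\mathcal H^d$-measure.
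\end{lem}

\section{Main results}

Throughout, $n\ge1$ and $m\ge2$. A \emph{system} is a pair $(F,A)$ as in \eqref{1.1}.

\begin{them}\label{T1}
Let $\psi(t)=t^{m+1}\eta(t)$, where $\eta:(0,\infty)\to(0,\infty)$ is nondecreasing.
\begin{itemize}
\item[\rm(i)] Suppose that $\int_0^1\psi(t)t^{-m-2}dt<\infty$. Then, for every system and almost every $\Lambda$, \eqref{1.2} is $\psi$-subregular at every solution for every $y$. Moreover, for each $R>0$, one constant $c$ serves in \eqref{2.2} for all $x\in A\cap B(0,R)$ and all $y\in B(0,R)$ with $S_\Lambda(y)\cap B(0,R)\ne\emptyset$.
\item[\rm(ii)] Suppose that $\int_0^1\psi(t)t^{-m-2}dt=\infty$. Then there is a system such that, for almost every $\Lambda$, there are uncountably many $y$ for which \eqref{1.2} has a unique solution and is not $\psi$-subregular at it. If $n>m$, one can take $F\equiv\{0\}$.
\end{itemize}
\end{them}

For example, the gauge $t^{m+1}\log^{-\gamma}(2+1/t)$, $\gamma\ge0$, works for all systems exactly when $\gamma>1$. Every order $q<1/(m+1)$ works for all systems, and $q=1/(m+1)$ does not.

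\begin{them}\label{T2}
\begin{itemize}
\item[\rm(i)] For every system and almost every $\Lambda$, one has $q_\Lambda(y)\ge\frac1{m+1}$ for all feasible $y$, and
$$
\dim\{q_\Lambda\le q\}\le m+1-\frac1q\qquad\forall q\in\Big[\frac1{m+1},\frac12\Big).
$$
\item[\rm(ii)] There is a system such that, for almost every $\Lambda$ and all $q\in[\frac1{m+1},\frac12)$, the set $\{q_\Lambda=q\}$ is nonempty and
$$
\dim\{q_\Lambda=q\}=m+1-\frac1q.
$$
If $n>m$, one can take $F\equiv\{0\}$.
\end{itemize}
\end{them}

We prove parts (i) here and parts (ii) in Section 4. Fix $0<\varepsilon\le\ell$. Call a set \emph{separated} if its points have mutual distances at least $5\ell$.

\begin{lem}\label{cov}
Let $D_0\subset\R^{m+1}$ be nonempty, compact and convex. For $u\in\Sp^m$, let $Z(D_0,u)$ be the set of $z\in D_0$ such that $D_0$ has a supporting hyperplane at $z$ parallel to $u$, and
$$
|\la u,x-z\ra|\ge\ell,\qquad\|P_u(x-z)\|\le\varepsilon\qquad\text{for some }x\in D_0.
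$$
Let $N(D_0,u)$ be the largest size of a separated subset of $Z(D_0,u)$. Then
$$
\int_{\Sp^m}N(D_0,u)\,du\le C\,\varepsilon\,\ell^{-m-1}({\rm diam}\,D_0)^m,
$$
where $C$ depends only on $m$.
\end{lem}

\begin{proof}
We may assume that ${\rm diam}\,D_0\ge\ell$. Let $D:=D_0+\overline B(0,\varepsilon)$ and define $M(p)$ as in Lemma \ref{mac}. The depth $\Delta(p):=d(p,{\rm bd}\,D)$ is concave on $D$. Choose a maximal family of points $p_i\in D_0$ with $\Delta(p_i)\le2\varepsilon$ such that the sets $p_i+\frac12M(p_i)$ are disjoint. It is finite because $M(p_i)\supset B(0,\varepsilon)$.

For $h\in M(p_i)$, concavity gives $\Delta(p_i+h)+\Delta(p_i-h)\le4\varepsilon$. Thus the disjoint sets lie in the layer $\{p\in D:\Delta(p)\le4\varepsilon\}$. The volume of this layer is at most $4\varepsilon$ times the surface area of $D$. Since surface area is monotone on convex bodies,
\begin{equation}\label{3.1}
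\sum_i|M(p_i)|\le C\varepsilon({\rm diam}\,D_0)^m.
\end{equation}

Let $z\in Z(D_0,u)$, with outer unit normal $v\perp u$ and corresponding point $x$. Moving $x$ towards $z$, we may assume that $|\la u,x-z\ra|=\ell$. The midpoint $p:=(x+z)/2$ satisfies
$$
\Delta(p)\le\varepsilon+\la v,z-p\ra\le2\varepsilon,\qquad\|p-z\|\le\ell,\qquad\tfrac\ell2u\in M(p).
$$
By maximality and Lemma \ref{mac}, there is $i$ with $\|z-p_i\|\le2\ell$ and $\frac\ell2u\in3M(p_i)$. Hence $N(D_0,u)$ is at most the number of $i$ with $\frac\ell2u\in3M(p_i)$. Since $M(p_i)$ is convex and contains $0$, the directions $u$ with this property have measure at most $C\ell^{-m-1}|M(p_i)|$. Now apply \eqref{3.1}.
\end{proof}

Let $K\subset\R^k$ be nonempty, compact and convex, and let $\Gamma:\R^k\to\R^m$ be linear. Put
$$
E(\Gamma;\varepsilon,\ell):=\{\Gamma z:\ z\in K,\ \Gamma z\in{\rm bd}\,\Gamma(K),\ \exists x\in K\text{ with }\|x-z\|\ge\ell,\ \|\Gamma(x-z)\|\le\varepsilon\}.
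$$
Let $N(\Gamma;\varepsilon,\ell)$ be the largest size of a separated subset of this set. This number and $N(D_0,u)$ are defined by closed conditions. By compactness they are upper semicontinuous in $\Gamma$ and $(D_0,u)$, respectively, and hence measurable.

\begin{pro}\label{gauss}
If $\Gamma$ has independent standard normal entries, then
$$
\mathbb E\,N(\Gamma;\varepsilon,\ell)\le C\varepsilon\ell^{-m-1}\qquad(0<\varepsilon\le\ell),
$$
where $C$ depends only on $K$ and $m$.
\end{pro}

\begin{proof}
Append to $\Gamma$ an independent standard normal row $g$, obtaining $\widehat\Gamma:\R^k\to\R^{m+1}$. Given $\Gamma$, take a largest separated family $\Gamma z_i$ in $E(\Gamma;\varepsilon,\ell)$ and corresponding points $x_i$. Each event $|\la g,x_i-z_i\ra|\ge\ell$ has conditional probability at least $1/4$. On this event $\widehat\Gamma z_i\in Z(\widehat\Gamma K,e_{m+1})$, because a hyperplane supporting $\Gamma(K)$ at $\Gamma z_i$ lifts to one parallel to $e_{m+1}$. The points $\widehat\Gamma z_i$ are separated, so
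$$
\mathbb E\,N(\Gamma;\varepsilon,\ell)\le4\,\mathbb E\,N(\widehat\Gamma K,e_{m+1})=4\,\mathbb E\int_{\Sp^m}N(\widehat\Gamma K,u)\,du .
$$
The equality holds because the law of $\widehat\Gamma$ is invariant under left multiplication by $O(m+1)$. Since $\mathbb E({\rm diam}\,\widehat\Gamma K)^m<\infty$, Lemma \ref{cov} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1}(i) and \ref{T2}(i)]
We first treat the system $\Gamma x=y$, $x\in K$. Put $\ell_j:=2^{-j}$ and let $\psi$ be a gauge.

Suppose that $z\in K$, that $y=\Gamma z\in{\rm bd}\,\Gamma(K)$, and that $y\notin E(\Gamma;\psi(\ell_j),\ell_j)$ for all $j\ge j_0$. Take $c\in(0,\frac12]$ with $2c\,{\rm diam}\,K\le\ell_{j_0}$. For $x\in K\setminus\{z\}$, there is $j\ge j_0$ with $c\|x-z\|\le\ell_j\le\|x-z\|$. Then $\|\Gamma x-y\|>\psi(\ell_j)$, and therefore
\begin{equation}\label{3.2}
\psi(c\|x-z\|)\le\|\Gamma x-\Gamma z\|\qquad\forall x\in K.
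\end{equation}
For arbitrary $y\in\Gamma(K)$ and $x\in K$ with $\Gamma x\ne y$, let $\Gamma z$, $z\in K$, be the last point of $\Gamma(K)$ on the ray from $\Gamma x$ through $y$. Then $\Gamma z\in{\rm bd}\,\Gamma(K)$ and
\begin{equation}\label{3.3}
d(x,K\cap\Gamma^{-1}y)\le\lambda\|z-x\|,\qquad\lambda:=\frac{\|\Gamma x-y\|}{\|\Gamma x-\Gamma z\|}\le1,
\end{equation}
because $x+\lambda(z-x)\in K\cap\Gamma^{-1}y$.

Let $\psi$ be as in Theorem \ref{T1}(i). Then $\psi(\ell_j)\le\ell_j$ for large $j$, and $\sum_j\psi(\ell_j)\ell_j^{-m-1}=\sum_j\eta(\ell_j)<\infty$. By Proposition \ref{gauss} and the Borel--Cantelli lemma, for almost every $\Gamma$ the sets $E(\Gamma;\psi(\ell_j),\ell_j)$ are eventually empty. Thus \eqref{3.2} holds with one $c$ for all boundary points. By \eqref{3.3} and \eqref{2.1},
\begin{equation}\label{3.4}
\psi\big(c\,d(x,K\cap\Gamma^{-1}y)\big)\le\|\Gamma x-y\|\qquad\forall x\in K
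\end{equation}
holds for every $y\in\Gamma(K)$.

Next let $\psi(t)=t^\alpha$ with $1<\alpha<m+1$, and let $D_\alpha$ be the set of $y\in\Gamma(K)$ for which \eqref{3.4} fails for every $c>0$. In \eqref{3.3} one has $\|\Gamma x-\Gamma z\|\ge d(y,{\rm bd}\,\Gamma(K))$, so $D_\alpha$ contains no interior point of $\Gamma(K)$. By \eqref{3.2}, $D_\alpha\subset\limsup_jE(\Gamma;\ell_j^\alpha,\ell_j)$. The $j$th set is covered by $N(\Gamma;\ell_j^\alpha,\ell_j)$ balls of radius $5\ell_j$. For $d>m+1-\alpha$, Proposition \ref{gauss} gives
$$
\mathbb E\sum_jN(\Gamma;\ell_j^\alpha,\ell_j)\,\ell_j^d<\infty .
$$
Hence, for almost every $\Gamma$,
\begin{equation}\label{3.5}
\dim D_\alpha\le m+1-\alpha\qquad\text{for all rational }\alpha\in(1,m+1).
\end{equation}

Now consider a general system. Apply the above to the nonempty sets among
$$
K_i:={\rm gph}(F)\cap(A\times\R^m)\cap\overline B(0,i),\qquad i\in\mathbb N,
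$$
and write $\Gamma(x,v)=\Gamma_1x+\Gamma_2v$. By Fubini's theorem there is an invertible $\Gamma_2$ such that \eqref{3.4} and \eqref{3.5} hold for all $K_i$ and almost every $\Gamma_1$. Both properties are preserved, with a different $c$, when $\Gamma$ is replaced by $\Gamma_2^{-1}\Gamma$. So they hold for $\Gamma(x,v)=\Lambda x+v$ and almost every $\Lambda$.

Let $x,y,R$ be as in Theorem \ref{T1}(i). If the residual in \eqref{2.2} is at least $1$, then \eqref{2.2} holds for small $c$, since $d(x,S_\Lambda(y))\le2R$. Otherwise choose $v\in F(x)$ attaining the residual. For an index $i$ depending only on $R$ and $\Lambda$, we have $(x,v)\in K_i$ and $y\in\Gamma(K_i)$. Since
$$
d(x,S_\Lambda(y))\le d\big((x,v),K_i\cap\Gamma^{-1}y\big),
$$
inequality \eqref{3.4} gives \eqref{2.2}. This proves Theorem \ref{T1}(i). Applying it to $t^{m+1+1/j}$, $j\in\mathbb N$, gives $q_\Lambda\ge1/(m+1)$.

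The same argument shows that, if $q_\Lambda(y)\le q$ and $1<\alpha<1/q$, then $y$ belongs to the set $D_\alpha$ of some $K_i$. Letting rational $\alpha$ increase to $1/q$ in \eqref{3.5} proves Theorem \ref{T2}(i).
\end{proof}

The proof also bounds the growth of the constant in the primal condition of \cite{HW} as $y$ approaches the boundary. The Robinson--Ursescu estimate gives the exponent $-1$ in place of $q-1$ below.

\begin{cor}
Let $F\equiv\{0\}$, let $A$ be compact and let $0<q<1/(m+1)$. For almost every $\Lambda$ there is $\tau>0$ such that
$$
d\big(h,T(S_\Lambda(y),\bar x)\big)\le\tau\,d(y,{\rm bd}\,\Lambda(A))^{q-1}\big(\|\Lambda h\|+d(h,T(A,\bar x))\big)
$$
for all $y\in{\rm int}\,\Lambda(A)$, $\bar x\in S_\Lambda(y)$ and $h\in\R^n$.
\end{cor}

\begin{proof}
Put $\delta:=d(y,{\rm bd}\,\Lambda(A))$. By \eqref{3.2} and \eqref{3.3} with $K=A$ and $\psi(t)=t^{1/q}$, we have $d(x,S_\Lambda(y))\le C\delta^{q-1}\|\Lambda x-y\|$ on $A$. Since $\delta$ is bounded, projection onto $A$ gives $d(x,S_\Lambda(y))\le C\delta^{q-1}(\|\Lambda x-y\|+d(x,A))$ on $\R^n$. By \cite[Theorem 3.1]{HW}, the tangential inequality holds with any constant larger than the modulus of metric subregularity.
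\end{proof}

\begin{rem}
The proof of Theorem \ref{T1}(i) also works for $m=1$, but the integral condition is then not necessary. Alexandrov's theorem, applied to the support function of $K$, gives \eqref{3.2} with $\psi(t)=t^2$ for almost every $\Gamma$. Thus the critical order is attained for one constraint and can fail for two or more.
\end{rem}

\section{Construction of extremal convex constraint systems}

Our systems are built from the epigraph of a convex function $f:\R^m\to\R$. Let $\Theta:=\Sp^{m-1}\times\R$, with the product measure. A pair $(e,s)\in\Theta$ is a direction in $\R^{m+1}$ with slope $s$. We say that $f$ is \emph{$(\ell,\varepsilon)$-flat at $x$ along $(e,s)$} if
$$
|f(x+\ell e)-f(x)-s\ell|<\varepsilon\quad\text{and}\quad|f(x-\ell e)-f(x)+s\ell|<\varepsilon.
$$
The following proposition is the heart of the paper. Its constant does not depend on how slowly the integral diverges.

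\begin{pro}\label{seed}
There is $M=M(m)$ with the following property. Let $\eta:(0,\infty)\to(0,\infty)$ be nondecreasing with $\int_0^1\eta(t)\,dt/t=\infty$. Then there are a convex $M$-Lipschitz function $G:\R^m\to\R$ with $G(0)=0$ and a Borel set $U\subset\Sp^{m-1}\times[-M,M]$ with $|U|\ge1/M$ such that, for each $(e,s)\in U$, the function $G$ is $(\ell,\ell^{m+1}\eta(\ell))$-flat at $x$ along $(e,s)$ for some $x$ and $\ell>0$ with $\|x\|+\ell\le1$.
\end{pro}

\begin{proof}
All constants in this proof depend only on $m$. The construction has stages $k\ge k_0$, where $k_0=k_0(m)$ is large enough for the estimates in Steps 1 and 2. It uses numbers $\eta_k\in[2^{-k/2},1]$, which are specified in Step 4. Put $a_{k_0}:=1$ and define successively
$$
r_k^{m-1}:=2^{-4mk}a_k,\qquad L_k:=\frac{r_k}{4m},\qquad b_k:=4^{-k}L_k,\qquad a_{k+1}:=\eta_k(2^{-k}L_k)^{m-1}.
$$
Also put $\rho_k:=a_kr_k$, $w_k:=2^{-k}\rho_k$ and $\bar a_k:=\sum_{i\ge k}a_i$. For every choice of the $\eta_k$,
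\begin{equation}\label{4.1}
\bar a_k\le2a_k,\qquad r_{k+1}\le2^{-3k}b_k,\qquad2\le\frac{\rho_k}{\rho_{k+1}}\le2^{Ck},\qquad2^{-k-1}L_k\ge2^{-C_0k^2},
\end{equation}
where $C_0$ is an integer depending only on $m$.

\medskip\noindent\emph{Step 1: a function that is flat at $k$ consecutive scales.}
Write $r,L,b$ for $r_k,L_k,b_k$. Define convex functions $\varphi,\chi$ on $\R$, vanishing at $0$, by their right derivatives. For $0\le t<L$, let
$$
\varphi'(t):=\eta_kL^m\sum_{i=1}^kd_i2^{-mi},
$$
where $d_i$ are the binary digits of $t/L$. Let $\varphi'=0$ for $t<0$ and $\varphi'=\eta_kL^m$ for $t\ge L$. Let $\chi'(t):=\lfloor t/b\rfloor$ on $[-mr,mr]$, extended by constants. Put
$$
\Phi_k(x):=\varphi(x_1)+\sum_{p=2}^m\beta_p\chi(x_p),\qquad\beta_p:=6m4^kL^m\,4^{(k+1)(p-2)},\qquad\Psi_k(x):=\Phi_k(x)+\frac{\bar a_{k+1}}2\|x\|^2.
$$
The function $\Phi_k$ is convex, and it is affine on each cell of the grid $b\mathbb Z^m$. Its Lipschitz constant is at most $C4^{mk}r^m\le w_k/2$.

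For $j=1,\dots,k$, put $\ell:=2^{-j-1}L$, $\theta_j:=2^j4^{-k}/(2m)$ and
$$
\Sigma_j:=\{u\in\Sp^{m-1}:u_1>0,\ \theta_j\le u_p<2\theta_j\text{ for }p=2,\dots,m\}.
$$
These sectors are disjoint, $|\Sigma_j|\ge c\theta_j^{m-1}$, and $u_1\ge1/2$ on them. Partition $[0,L)^m$ into the boxes $I\times\prod_{p\ge2}[\nu_pb,(\nu_p+1)b)$, where $I$ is a dyadic subinterval of $[0,L)$ of length $2\ell$ and $0\le\nu_p<4^k$. On $I$, the values of $\varphi'$ lie in an interval
$$
J_I=[\alpha_I,\alpha_I+\eta_k(2\ell)^m)\subset[0,L^m),
$$
where $\alpha_I$ is the contribution of the first $j$ digits. The intervals $J_I$ are disjoint and have the same order as the intervals $I$.

Fix $u\in\Sigma_j$. If $x$ is the center of a box, then the open segment between $x-\ell u$ and $x+\ell u$ lies in that box, because $\ell u_p<b/2$ for $p\ge2$. Associate with the box the interval of slopes
\begin{equation}\label{4.2}
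\sum_{p\ge2}\beta_p\nu_pu_p+\bar a_{k+1}\la x,u\ra+u_1J_I.
\end{equation}
Since $a_{k+1}\le\eta_k(2\ell)^{m-1}$, every $\sigma$ in this interval satisfies
\begin{equation}\label{4.3}
|\Psi_k(x\pm\ell u)-\Psi_k(x)\mp\sigma\ell|\le\eta_k(2\ell)^m\ell+a_{k+1}\ell^2\le C\eta_k\ell^{m+1}.
\end{equation}

The intervals \eqref{4.2} are pairwise disjoint. For fixed $\nu$, this holds because $\la x,u\ra$ increases with $I$. Moreover, the intervals with a given $\nu$ lie in $\sum_p\beta_p\nu_pu_p+[0,2L^m)$. If $\nu\ne\nu'$ and $p$ is the last index at which they differ, then
$$
\Big|\sum_i\beta_i(\nu_i-\nu_i')u_i\Big|\ge\theta_j\beta_p-2\theta_j4^k\sum_{i<p}\beta_i\ge\frac{\theta_j\beta_p}3\ge2L^m.
$$

Let $V_k$ be the set of all $(u,\sigma)$ such that $u$ lies in some $\Sigma_j$ and $\sigma$ lies in one of the corresponding intervals. Then $V_k\subset\Sp^{m-1}\times[-w_k,w_k]$ and
\begin{equation}\label{4.4}
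|V_k|\ge c\sum_{j=1}^k\theta_j^{m-1}\cdot2^j4^{k(m-1)}\cdot\eta_k(2^{-j}L)^m\ge c\,k\,\eta_kr_k^m.
\end{equation}

\medskip\noindent\emph{Step 2: superposition.}
For each $z\in r_k\mathbb Z^m$, choose $R_z\in O(m)$ and $\zeta_z\in\overline B(0,w_k)$. The choices may depend on $k$, and Steps 2 and 3 hold for all of them. Put
$$
g_k(x):=\sup_{z\in r_k\mathbb Z^m}\Big\{a_k\Big(\la z,x\ra-\frac{\|z\|^2}2\Big)+\la\zeta_z,x-z\ra+\Phi_k(R_z(x-z))\Big\}.
$$
The term indexed by $z$ differs from $\frac{a_k}2(\|x\|^2-\|x-z\|^2)$ by at most $2w_k\|x-z\|$. So the supremum is attained, and only at points $z$ with $\|x-z\|\le d(x,r_k\mathbb Z^m)+2^{2-k}r_k$.

This has two consequences. First, $g_k$ is convex and all its subgradients at $x$ lie within $C\rho_k$ of $a_kx$. Thus $g_k-\frac{a_k}2\|\cdot\|^2$ is $C\rho_k$-Lipschitz, and it is bounded by $C\rho_kr_k$. Second, let $Q_z$ be the axis-parallel cube of side $r_k$ centered at $z$. Then $g_k$ equals the term indexed by $z$ on the concentric cube $Q_z^-$ of side $(1-C2^{-k})r_k$. Indeed, $\|x-z'\|^2-\|x-z\|^2\ge\delta r_k^2$ for all lattice points $z'\ne z$ and all $x$ in the concentric cube of side $(1-\delta)r_k$.

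Define the convex functions
$$
G:=\sum_{i\ge k_0}g_i,\qquad f_k:=\sum_{k_0\le i<k}g_i+\frac{\bar a_k}2\|\cdot\|^2.
$$
Then $f_k$ is strongly convex with modulus $a_k$, and
\begin{equation}\label{4.5}
G-f_k\ \text{ and }\ f_i-f_k\ (i\ge k)\ \text{ are $C\rho_k$-Lipschitz}.
\end{equation}

Let $\mathcal Q_{k_0}$ consist of the cubes of stage $k_0$ contained in $B(0,\frac12)$. Let $\mathcal Q_{k+1}$ consist of the cubes of stage $k+1$ that lie in some $Q_z^-$ with $Q_z\in\mathcal Q_k$ and on which $g_k$ is affine. In passing from $\mathcal Q_k$ to $\mathcal Q_{k+1}$, we lose only $Q_z\setminus Q_z^-$ and points within $\sqrt m\,r_{k+1}$ of ${\rm bd}\,Q_z^-$ or of the hyperplanes of a rotated grid of mesh $b_k$. By \eqref{4.1}, this is a proportion at most $C2^{-k}$ of the volume. Hence
\begin{equation}\label{4.6}
c\le r_k^m\,\#\mathcal Q_k\le C\qquad\forall k\ge k_0.
\end{equation}

On each $Q=Q_z\in\mathcal Q_k$, the sum $\sum_{i<k}g_i$ is affine. Put $v_Q:=\nabla f_k(z)$. Then
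\begin{equation}\label{4.7}
f_{k+1}(x)=f_{k+1}(z)+\la v_Q+\zeta_z,x-z\ra+\Psi_k(R_z(x-z))\qquad\forall x\in Q_z^-.
\end{equation}
For $R\in O(m)$ and $\|\zeta\|\le w_k$, let
$$
V_Q(R,\zeta):=\{(e,s)\in\Theta:(Re,\,s-\la v_Q+\zeta,e\ra)\in V_k\}.
$$
The segments of Step 1 lie in $B(0,r_k/4)$, and $\rho_{k+1}\ell\le a_{k+1}\ell^2$ for their half-lengths $\ell$. Therefore \eqref{4.3}, \eqref{4.5} and \eqref{4.7} give a constant $C_1$ such that, for every $(e,s)\in V_Q(R_z,\zeta_z)$,
\begin{equation}\label{4.8}
G\text{ is $(\ell,C_1\eta_k\ell^{m+1})$-flat along $(e,s)$ at a point of $Q$, for some }\ell\in[2^{-C_0k^2},\tfrac12].
\end{equation}

\medskip\noindent\emph{Step 3: the gradients remain spread out.}
We claim that
\begin{equation}\label{4.9}
\sum_{Q'\in\mathcal Q_k}\frac{r_k^m}{w_k+\|v_Q-v_{Q'}\|}\le C\qquad\forall k\ge k_0,\ \forall Q\in\mathcal Q_k.
\end{equation}
The term $Q'=Q$ is $r_k^m/w_k\le1$. For $Q'\ne Q$, strong convexity gives $\|v_Q-v_{Q'}\|\ge\rho_k$. By \eqref{4.6}, the terms with $\|v_Q-v_{Q'}\|\ge\rho_{k_0}$ contribute at most $C$.

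Let $k_0\le i<k$ and $\rho_{i+1}\le\rho\le\rho_i$. Let $\Omega(\rho)$ be the union of the interiors of the cubes $Q'\in\mathcal Q_k$ with $\|v_{Q'}-v_Q\|\le\rho$. By \eqref{4.5}, each $x\in\Omega(\rho)$ satisfies
$$
\|\nabla f_i(x)-v_Q\|\le C\rho_i,\qquad\|\nabla f_{i+1}(x)-v_Q\|\le C\rho.
$$
The first inequality and strong convexity confine $x$ to a ball of radius $Cr_i$, and hence to at most $C$ cubes $Q_z^-$ with $Q_z\in\mathcal Q_i$. In such a cube use the coordinates $\tilde x:=R_z(x-z)$. The $p$th partial derivative of $\Psi_i$ depends only on $\tilde x_p$. By \eqref{4.7}, the second inequality confines $\tilde x_1$ and each $\tilde x_p$, $p\ge2$, to intervals of respective lengths
$$
C\min\{r_i,\ \rho/a_{i+1}\}\qquad\text{and}\qquad C\min\{r_i,\ b_i(1+\rho/\beta)\},
$$
where $\beta:=6m4^iL_i^m$. If $\rho\le\beta$, this gives
$$
|\Omega(\rho)|\le C\rho\,b_i^{m-1}/a_{i+1}=C\rho\,2^{-i(m-1)}/\eta_i\le C\rho\,2^{-i/2}.
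$$
If $\rho>\beta$, it gives $|\Omega(\rho)|\le Cr_i^{m-1}b_i\rho/\beta\le C\rho\,16^{-i}$. By \eqref{4.1}, the range $[\rho_{i+1},\rho_i]$ consists of at most $Ci$ dyadic ranges. So the remaining terms of \eqref{4.9} contribute at most $C\sum_ii2^{-i/2}$, and the claim follows.

\medskip\noindent\emph{Step 4: choice of the parameters.}
We use an energy argument of the kind introduced by Kaufman \cite{Ka} for projection theorems. For $Q\in\mathcal Q_k$, let $\pi_Q(e,s)$ be the probability that $(e,s)\in V_Q(R,\zeta)$ when $(R,\zeta)$ is uniform on $O(m)\times\overline B(0,w_k)$. The vector $Re$ is uniform on the sphere, and $\la\zeta,e\ra$ has density at most $C/w_k$. Thus
$$
\int_\Theta\pi_Q=|V_k|,\qquad\pi_Q(e,s)\le\frac{C|V_k|}{w_k}\,\mathbf 1\{|s-\la v_Q,e\ra|\le2w_k\}.
$$
Since $m\ge2$, the set of $e$ with $|\la v,e\ra|\le4w_k$ has measure at most $Cw_k/(w_k+\|v\|)$. Hence
$$
\int_\Theta\pi_Q\pi_{Q'}\le\frac{C|V_k|^2}{w_k+\|v_Q-v_{Q'}\|}.
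$$
Put $\Pi_k:=\sum_{Q\in\mathcal Q_k}\pi_Q$ and $p_k:=|V_k|r_k^{-m}$. By \eqref{4.4}, \eqref{4.6} and \eqref{4.9},
\begin{equation}\label{4.10}
p_k\ge ck\eta_k,\qquad\int_\Theta\Pi_k\ge cp_k,\qquad\int_\Theta\Pi_k^2\le Cp_k^2.
\end{equation}

Now let $\eta_k^*:=\min\{1,\eta(2^{-C_0k^2})/C_1\}$ and $\eta_k:=\max\{\eta_k^*,2^{-k/2}\}$. Call stage $k$ \emph{active} if $\eta_k=\eta_k^*$. Group the terms of the divergent series $\sum_j\eta(2^{-j})$ into the blocks $C_0k^2\le j<C_0(k+1)^2$. By monotonicity, $\sum_kk\eta_k^*=\infty$. The inactive stages contribute a finite amount to this sum, so the sum of $p_k$ over the active stages is infinite.

We choose the pairs $(R_z,\zeta_z)$ stage by stage, and one cube at a time. This is legitimate because $\mathcal Q_k$ and the vectors $v_Q$, $Q\in\mathcal Q_k$, depend only on earlier stages. Let $Q=Q_z\in\mathcal Q_k$ with $k$ active, and let $U'$ be the union of the sets selected so far. By averaging, we can select $V_Q(R_z,\zeta_z)$ with
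$$
|V_Q(R_z,\zeta_z)\setminus U'|\ge\int_{\Theta\setminus U'}\pi_Q.
$$
All other pairs are set equal to $(I,0)$. Let $U$ be the union of all selected sets. The vectors $v_Q$ are bounded by \eqref{4.5}, so $U\subset\Sp^{m-1}\times[-C,C]$. By \eqref{4.10} and the Cauchy--Schwarz inequality,
$$
\infty>|U|\ge\sum_{k\text{ active}}\int_{\Theta\setminus U}\Pi_k\ge\sum_{k\text{ active}}p_k\big(c-C|U|^{1/2}\big).
$$
This forces $|U|\ge(c/C)^2$.

At an active stage, $C_1\eta_k\le\eta(\ell)$ for $\ell\ge2^{-C_0k^2}$, so \eqref{4.8} is the required flatness. Finally, $G$ is $C$-Lipschitz on $\overline B(0,1)$ by \eqref{4.5}. Replace it by a convex $C$-Lipschitz extension of its restriction to this ball, and subtract $G(0)$.
\end{proof}

We next insert small copies of a given function throughout a smooth convex graph. Let $\mathcal F$ be the complete metric space of convex functions $f:\R^m\to\R$ with $f-\frac12\|\cdot\|^2$ bounded, under the uniform distance. Let $\mathcal F_0$ consist of the smooth $f\in\mathcal F$ with $aI\le\nabla^2f\le a^{-1}I$ for some $a\in(0,1]$.

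The set $\mathcal F_0$ is dense. Indeed, if $|f-\frac12\|\cdot\|^2|\le N$ and $v\in\partial f(x)$, the subgradient inequality at unit distance gives $\|v-x\|\le2N+\frac12$. So $f-\frac12\|\cdot\|^2$ is Lipschitz. It now suffices to mollify $f$ and take a convex combination with $\frac12\|\cdot\|^2$.

\begin{lem}\label{implant}
For each $f\in\mathcal F_0$ there are $\kappa\in(0,\frac12)$ and $c,C>0$ with the following property. Let $0<r\le\rho$, let $H:\R^m\to\R$ be convex and $\kappa r$-Lipschitz with $H(0)=0$, and let $W\subset\Sp^{m-1}\times[-\kappa r,\kappa r]$ be a Borel set. Then there is a random function $\tilde f\in\mathcal F$ with $|\tilde f-f|\le Cr^2$ such that the following holds for each $(e,s,p)\in\Theta\times\R^m$. With probability at least
$$
1-\exp\big(-c(\rho/r)^{m-1}|W|/r\big),
$$
there are $z,v\in\R^m$ and $R\in O(m)$ with $\|P_e(z-p)\|<\rho$, $(Re,s-\la v,e\ra)\in W$ and
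\begin{equation}\label{4.11}
\tilde f(z+x)=\tilde f(z)+\la v,x\ra+H(Rx)\qquad\text{for }\|x\|\le\kappa r.
\end{equation}
\end{lem}

\begin{proof}
Let $a$ be as in the definition of $\mathcal F_0$ and put $\kappa:=a/32$. Tile $\R^m$ by a grid of cubes of side $r$. For each cube choose, uniformly and independently, a point $z$ in it, a vector $\zeta_z\in\overline B(0,3\kappa r)$ and $R_z\in O(m)$. Put
$$
\tilde f(x):=\sup_z\{f(z)+\la\nabla f(z)+\zeta_z,x-z\ra+H(R_z(x-z))\}.
$$
With $t:=\|x-z\|$, the term indexed by $z$ lies between
$$
f(x)-\frac{t^2}{2a}-\frac{art}8\qquad\text{and}\qquad f(x)-\frac{at^2}2+\frac{art}8.
$$
Hence $|\tilde f-f|\le Cr^2$. The term is at least $f(x)-ar^2/100$ if $t\le\kappa r$, and at most $f(x)-ar^2/72$ if $t\ge r/3$. So \eqref{4.11} holds with $v=\nabla f(z)+\zeta_z$ whenever all the other chosen points are at distance at least $r/2$ from $z$.

Fix $(e,s,p)$. Choose at least $c(\rho/r)^{m-1}$ points $\xi_i\in e^\perp$ within $\rho/2$ of $P_ep$, with mutual distances at least $10\sqrt m\,r$. By strong convexity, there is $x_i\in\xi_i+\R e$ with $\la\nabla f(x_i),e\ra=s$. Some cube $Q_i$ contains at least the proportion $2^{-m}$ of the ball $B(x_i,a\kappa r)$. With probability at least $c$, the point $z$ of $Q_i$ falls in this ball, and the points of the $3^m-1$ neighboring cubes are at distance at least $r/2$ from $Q_i$.

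On this event \eqref{4.11} holds, $\|P_e(z-p)\|<\rho$ and $|s-\la\nabla f(z),e\ra|\le\kappa r$. Given the chosen points, $R_ze$ is uniform on the sphere, while $s-\la v,e\ra$ is independent of it and has density at least $c/r$ on $[-\kappa r,\kappa r]$. So each $i$ succeeds with probability at least $c|W|/r$. Different $i$ involve disjoint families of cubes, so these events are independent.
\end{proof}

\begin{lem}\label{baire}
Let $\psi$ be as in Theorem \ref{T1}(ii). There is a strictly convex $f\in\mathcal F$ such that, for almost every $(e,s,p)\in\Theta\times\R^m$ and every $k\in\mathbb N$, the following hold.
\begin{itemize}
\item[\rm(a)] There are $\ell\in(0,1/k)$ and $x$ such that $\|P_e(x-p)\|<1/k$ and $f$ is $(\ell,\psi(\ell/k))$-flat at $x$ along $(e,s)$.
\item[\rm(b)] For all rational $\alpha\in(2,m+1)$ and $d\in(0,m+1-\alpha)$, there are $\ell\in(0,1/k)$ and $z$ such that $\|P_e(z-p)\|<\ell^{d/(m-1)}$ and $f$ is $(\ell,\ell^\alpha)$-flat along $(e,s)$ at every point of $\overline B(z,\ell)$.
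\end{itemize}
Such functions form a residual subset of $\mathcal F$.
\end{lem}

\begin{proof}
Fix $f\in\mathcal F_0$ and one of these countably many conditions. We first show that Lemma \ref{implant} gives functions $\tilde f$ that satisfy the condition, at any fixed $(e,s,p)$, with probability tending to $1$ as $r\to0$.

For (a), put $\lambda:=\kappa r$. Apply Proposition \ref{seed} to the function $t\mapsto M\lambda^{-2}t^{-m-1}\psi(\lambda t/k)$, which is nondecreasing and satisfies the divergence condition. With the resulting $G$ and $U$, take
$$
H(x):=\frac{\lambda^2}MG\Big(\frac x\lambda\Big),\qquad W:=\{(u,\lambda\sigma/M):(u,\sigma)\in U\},\qquad\rho:=\frac1{2k}.
$$
Along each element of $W$, the function $H$ is $(\ell,\psi(\ell/k))$-flat at some $x$ with $\|x\|+\ell\le\kappa r$. So \eqref{4.11} gives (a) for small $r$. Since $|W|\ge cr$, we have $(\rho/r)^{m-1}|W|/r\to\infty$.

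For (b), take $H:=0$, $\ell:=\kappa r/2$, $W:=\Sp^{m-1}\times(-\ell^{\alpha-1},\ell^{\alpha-1})$ and $\rho:=\ell^{d/(m-1)}$. These choices are admissible for small $r$, because $\alpha>2$ and $d<m-1$. Then \eqref{4.11} gives (b), and
$$
(\rho/r)^{m-1}|W|/r\ge c\,r^{\,d-(m+1-\alpha)}\to\infty.
$$

Let $\mu$ be a probability measure on $\Theta\times\R^m$ equivalent to the product measure. For $g\in\mathcal F$, let $\mu_g$ be the measure of the set of $(e,s,p)$ at which $g$ satisfies the fixed condition. The condition is open in $(g,e,s,p)$, even for locally uniform convergence of $g$. By Fatou's lemma, $g\mapsto\mu_g$ is lower semicontinuous. On each compact set, $\tilde f$ depends continuously on finitely many random parameters, so Fubini's theorem applies and gives $\mathbb E\mu_{\tilde f}\to1$. Hence $\{g:\mu_g>1-1/i\}$ is open and dense in $\mathcal F$ for each $i$.

The strictly convex functions form a $G_\delta$ set containing $\mathcal F_0$. Baire's theorem completes the proof.
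\end{proof}

\begin{proof}[Proof of Theorems \ref{T1}(ii) and \ref{T2}(ii)]
Take $f$ from Lemma \ref{baire}, with $\psi(t)=t^{m+1}$ in the case of Theorem \ref{T2}(ii). Let $K:={\rm epi}(f)\subset\R^{m+1}$. We define the system and a map $\Gamma:\R^{m+1}\to\R^m$ as follows.
\begin{itemize}
\item If $n>m$, let $F\equiv\{0\}$, $A:=K\times\{0\}\subset\R^n$, and let $\Gamma$ be the restriction of $\Lambda$ to $\R^{m+1}$.
\item If $n\le m$, let $A:=\R e_1$, $F(x):=\{v\in\R^m:(x_1,v)\in K\}$ and $\Gamma(x_1,v):=x_1\Lambda e_1+v$.
\end{itemize}
In both cases, the solutions of \eqref{1.2} correspond bijectively to the points of $K\cap\Gamma^{-1}y$. For almost every $\Lambda$, the map $\Gamma$ is surjective and its kernel is spanned by some $(e,s)\in\Theta$ for which Lemma \ref{baire} holds at almost every $p$. Fix such a $\Lambda$ that also satisfies Theorem \ref{T2}(i).

For $\xi\in e^\perp$, the function $h_\xi(t):=f(\xi+te)-st$ is coercive and strictly convex. Let $t_\xi$ be its minimizer and put $y_\xi:=\Gamma(\xi,h_\xi(t_\xi))$. The map $\Gamma$ is an isomorphism from $e^\perp\times\R$ onto $\R^m$. So $\xi$ is a linear function of $y_\xi$. Moreover,
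\begin{equation}\label{4.12}
\Gamma\big(\xi+te,f(\xi+te)\big)=y_\xi+\Gamma\big(0,h_\xi(t)-h_\xi(t_\xi)\big),
\end{equation}
and $K\cap\Gamma^{-1}y_\xi$ consists of the single graph point with $t=t_\xi$. Write $S_\Lambda(y_\xi)=\{x_\xi\}$.

Suppose that $f$ is $(\ell,\varepsilon)$-flat along $(e,s)$ at a point $\xi+te$. If $t\ge t_\xi$, convexity gives
$$
h_\xi(t_\xi+\ell)-h_\xi(t_\xi)\le h_\xi(t+\ell)-h_\xi(t)<\varepsilon.
$$
If $t\le t_\xi$, the same holds with $-\ell$ in place of $\ell$. When $\ell$ and $\varepsilon/\ell$ are small, \eqref{4.12} at $t_\xi\pm\ell$ therefore provides $x\in A$ with
\begin{equation}\label{4.13}
c\ell\le\|x-x_\xi\|\le C\ell,\qquad d(y_\xi,F(x)+\Lambda x)\le C\varepsilon,
\end{equation}
where the constants do not depend on $\ell$ or $\varepsilon$. In the case $n\le m$, the lower bound uses $\|(x_1,v)\|\le(1+\|\Lambda\|)|x_1|+\|\Gamma(x_1,v)\|$, applied to the difference of the two graph points.

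Let $\Xi_k$ be the set of all $P_ex$ such that $f$ is $(\ell,\psi(\ell/k))$-flat at $x$ along $(e,s)$ for some $\ell<1/k$. These sets are open in $e^\perp$ and decrease with $k$, so they are dense by Lemma \ref{baire}(a). Since $m\ge2$, their intersection is uncountable. For $\xi$ in this intersection and each large $k$, \eqref{4.13} gives a point at distance between $c\ell$ and $C\ell$ from $x_\xi$, where $\ell<1/k$. By \eqref{2.1}, its residual is at most $\psi(C\ell/k)$. As $\psi$ is strictly increasing, \eqref{2.2} fails near $x_\xi$ for every constant. This proves Theorem \ref{T1}(ii). For $\psi(t)=t^{m+1}$, together with Theorem \ref{T2}(i), it also proves Theorem \ref{T2}(ii) at $q=1/(m+1)$.

Finally, let $\frac1{m+1}<q<\frac12$ and $d:=m+1-1/q\in(0,m-1)$. Choose rational numbers $d_k\in(d,m-1)$ and $\alpha_k\in(2,m+1-d_k)$ with $\alpha_k\to1/q$. For each $k$, the open balls $B(P_ez,\ell^{d/(m-1)})$ arising from Lemma \ref{baire}(b) with parameters $(\alpha_k,d_k,k)$ cover almost all of $e^\perp$. Select finitely many that cover $B(0,k)\cap e^\perp$ up to measure $2^{-k}$, and list all selected balls in one sequence. Their radii tend to $0$, and almost every point of $e^\perp$ lies in infinitely many of them.

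By Lemma \ref{mtp}, the points $\xi$ lying in infinitely many of the corresponding balls $\overline B(P_ez,\ell)$ form a set of infinite $\mathcal H^d$-measure. For such $\xi$, \eqref{4.13} holds with $\ell<1/k$ and $\varepsilon=\ell^{\alpha_k}$ for infinitely many $k$. Hence $q_\Lambda(y_\xi)\le q$. Since $\xi$ is a Lipschitz function of $y_\xi$,
$$
\mathcal H^d(\{q_\Lambda\le q\})=\infty.
$$
By Theorem \ref{T2}(i), $\{q_\Lambda<q\}$ is a countable union of sets of dimension less than $d$, and so it is $\mathcal H^d$-null. Therefore $\mathcal H^d(\{q_\Lambda=q\})=\infty$. Together with Theorem \ref{T2}(i), this gives $\dim\{q_\Lambda=q\}=d$.
\end{proof}

\section{Conclusions}

The primal and dual conditions of \cite{HW,ZN} decide whether a convex constraint system has a linear error bound at a given solution. We have described how far finite-dimensional systems with $m\ge2$ can depart from such a bound after a generic linear perturbation. Among gauges with $\psi(t)/t^{m+1}$ nondecreasing, an integral test identifies those valid for all systems and all right-hand sides. The right-hand sides of H\"older order $q\in[\frac1{m+1},\frac12)$ have dimension at most $m+1-1/q$, and one system attains this bound for all such $q$. Gauges without this monotonicity and infinite-dimensional spaces are not treated here.

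\end{document}
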